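\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\core}{\mathrm{core}}
\newcommand{\RG}{\mathrm{RG}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\muhat}{\widehat{\mu}}

\title{Aligning Multiple Sparse Inhomogeneous Random Graphs:\\ A Short Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
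\maketitle

\begin{abstract}
Ameen and Hajek gave a sufficient condition under which a fixed number of correlated inhomogeneous random graphs are exactly aligned by pairwise $k$-core matching followed by transitive closure. We give a short, self-contained proof of their theorem, for the same algorithm and the same values of $k$. The proof rests on two union bounds. The first, over trees, shows that if $k$ is fixed and all expected degrees tend to infinity, then a node of expected degree $r$ misses the $k$-core with probability at most $e^{-(1-o(1))r}$. The second rules out wrong matches. The hypotheses are also relaxed. For $m$ graphs subsampled with probability $s$ from a parent with expected degrees $d_v$, it is enough that, for some fixed $c>0$ and $\delta\in(0,1)$, all edge probabilities are at most $n^{-1/2-c}$, the constant $k$ exceeds $6/c$, and $\sum_v \exp\{-(1-\delta)s(1-(1-s)^{m-1})d_v\}\to0$.
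\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The same population is often recorded in several networks whose node labels have been lost or hidden. Graph alignment asks for the correspondence between the nodes, given only the edges. The question arises when accounts are linked across social networks~\cite{NS09}, and when proteins are compared across species~\cite{SXB08}.

A node may have too few shared edges in two networks to be matched between them, and yet be matched from each of them to a third. Ameen and Hajek~\cite{AH24} built an algorithm on this observation. Their main theorem gives a condition under which it aligns $m$ correlated inhomogeneous random graphs without error. They also showed that the condition attains the information-theoretic threshold for Erd\H{o}s-R\'enyi (ER) graphs of logarithmic average degree. The purpose of this paper is to give a short proof of their main theorem from first principles.

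\subsection{Related Work}\label{sec:related}

The subsampling model goes back to Pedarsani and Grossglauser~\cite{PG11}. For two ER graphs, the exact recovery threshold was found by Cullina and Kiyavash~\cite{CK17} and extended by Wu, Xu and Yu~\cite{WXY22}. Cullina and co-authors~\cite{CKMP19} introduced the $k$-core estimator and showed that, with high probability, it makes no wrong matches. Their proof combines a union bound over the wrong part of a matching with generating functions for paths and cycles. Gaudio and co-authors~\cite{GRS22} carried this result to block models, and R\'acz and Sridhar~\cite{RS23} to inhomogeneous graphs, by estimating moment generating functions. More recently, Vassaux~\cite{Vas26} studied the alignment of two inhomogeneous graphs up to $o(n)$ errors, through the overlap of a graph with a relabeled copy of itself.

Closest to this paper are the two analyses of exact recovery with more than two graphs. Ameen and Hajek~\cite{AH24} quote the correctness of the pairwise matchings from~\cite{RS23}. To decide which nodes get matched, they count the nodes of low degree, apply an expansion procedure of {\L}uczak~\cite{Luc91} to the graph with one node removed, and deduce that nodes of large degree lie in the $k$-core. They then order the cuts of the set of graphs by stochastic domination, and estimate a joint lower tail of degrees for the extreme cut. R\'acz and Zhang~\cite{RZ24} independently found the threshold for block models with two balanced communities and logarithmic degrees. They too apply the {\L}uczak expansion after removing a node. Further converse results appear in~\cite{AH26}; we do not treat converses here.

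\subsection{Contributions}

We prove the main theorem of~\cite{AH24} under somewhat weaker hypotheses, and without using any earlier result on graph matching or on the cores of random graphs.

The main point is Lemma~\ref{lem:core}, which bounds directly the probability that a given node lies outside the $k$-core. It requires only a lower bound on the expected degrees. We can therefore apply it to an auxiliary graph in which the edges at one node follow a different rule from the rest, and a single application disposes of any cut. This replaces the count of low-degree nodes, the expansion procedure, the estimate of the size of the core, the stochastic ordering and the joint tail bound. The pairwise correctness result imported in~\cite{AH24} is also proved here, by a brief count (Lemma~\ref{lem:fixed}).

Several ingredients are borrowed. The algorithm, and the reduction of its second step to cuts in a transitivity graph, are from~\cite{AH24}. Union bounds over trees outside a core were used by Alon and Kahale~\cite{AK97} for planted colorings. Bounding a sum over connected shapes by cluster probabilities is the classical way to count lattice animals~\cite{Kes82}. Lemma~\ref{lem:fixed} is a variant of~\cite[Lemma~III.4]{RS23}, stated for a graph and its own relabeling as in~\cite{Vas26}. Its proof keeps the union bound of~\cite{CKMP19} and, like~\cite{GRS22,RS23}, gives up a factor of three to gain independence. In place of generating functions it uses the disjointness argument of Erd\H{o}s and Tetali~\cite{ET90}.

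\section{Model}\label{sec:model}

Let $\bfP=(p_{uv})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. We write $G\sim\RG(n,\bfP)$ for the random graph on $[n]=\{1,\dots,n\}$ that contains each pair $f=\{u,v\}$ independently with probability $p_f=p_{uv}$. Given this parent graph, form $G_1',\dots,G_m'$ independently, each by keeping every edge of $G$ independently with probability $s\in(0,1]$. Let $\pi^*_{11}$ be the identity, and let $\pi^*_{12},\dots,\pi^*_{1m}$ be uniform permutations of $[n]$, independent of each other and of the graphs. The observed graph $G_j$ is $G_j'$ with each node $v$ renamed $\pi^*_{1j}(v)$. An estimator based on $G_1,\dots,G_m$ achieves \emph{exact recovery} if its output satisfies
\[
\P\big(\pihat_{12}=\pi^*_{12},\dots,\pihat_{1m}=\pi^*_{1m}\big)=1-o(1).
\]
Limits are taken as $n\to\infty$, and $\bfP$ depends on $n$. As in the analysis of~\cite{AH24}, the integer $m\ge2$ and the probability $s$ are fixed. Appendix~\ref{app:s} shows that the results also hold when $s$ depends on $n$.

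\paragraph{Notation} Put
\[
d_v=\sum_{u}p_{uv},\qquad d_{\min}=\min_v d_v,\qquad p_{\max}=\max_{u,v}p_{uv},\qquad \gamma=s\big(1-(1-s)^{m-1}\big).
\]
A map $\tau$ on nodes acts on pairs by $\tau(\{u,v\})=\{\tau(u),\tau(v)\}$. For graphs $H,H'$ on $[n]$ and a permutation $\pi$, the graph $H\wedge_\pi H'$ on $[n]$ consists of the edges $f$ of $H$ for which $\pi(f)$ is an edge of $H'$. The subscript is dropped when $\pi$ is the identity.

For an integer $k\ge1$, the \emph{$k$-core} $\core_k(H)$ is the largest node set in which every node has at least $k$ neighbors; it may be empty. It is what remains after repeatedly deleting a node with at most $k-1$ remaining neighbors, and it can only grow when edges are added. A pair \emph{meets} a node set if at least one of its endpoints is in the set. Logarithms are natural.

\section{Main Results and Algorithm}\label{sec:results}

\subsection{Sufficient conditions for exact recovery}

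Our target is the following theorem. The range of $k$ is the one used in its original proof.

\begin{theorem}[{Ameen and Hajek~\cite[Theorem 1]{AH24}}]\label{thm:AH}
Suppose that, for some fixed $\alpha\in(0,1]$ and $\eps>0$,
\begin{equation}\label{eq:AH}
p_{\max}=o\big(n^{\alpha/2-\eps-1}\big)\qquad\text{and}\qquad\sum_{v=1}^n e^{-\gamma d_v}=o(n^{-\alpha}).
\end{equation}
Then Algorithm~\ref{alg} below achieves exact recovery for every fixed integer $k\ge 12/(1-\alpha+2\eps)$.
\end{theorem}

The proof gives a little more, because the two hypotheses need not be tied together by $\alpha$.

\begin{theorem}\label{thm:main}
Suppose that, for some fixed integer $k\ge1$ and fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
np_{\max}^2=o\big(n^{-12/k}\big)\qquad\text{and}\qquad\sum_{v=1}^n e^{-(1-\delta)\gamma d_v}=o(1).
\end{equation}
Then Algorithm~\ref{alg} with parameter $k$ achieves exact recovery.
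\end{theorem}

We note two points about these conditions.
\begin{itemize}
\item If $p_{\max}\le n^{-1/2-c}$ for a fixed $c>0$, then the first condition in~\eqref{eq:main} holds for every $k>6/c$.
\item Theorem~\ref{thm:main} covers cases that Theorem~\ref{thm:AH} does not. If $p_{\max}=n^{-0.6}$ and $\gamma d_v=1.1\log n$ for all $v$, then~\eqref{eq:main} holds with $k=61$ and $\delta=0.05$, whereas~\eqref{eq:AH} would need both $\alpha>0.8$ and $\alpha<0.1$.
\end{itemize}

\subsection{Estimation algorithm}

\begin{algo}[Transitive closure of $k$-core matchings~\cite{AH24}]\label{alg}
The input is $G_1,\dots,G_m$ and an integer $k$. Where there is a choice, it is made arbitrarily.
\begin{enumerate}
\item For each $i<j$, find a permutation $\pi$ that maximizes $|\core_k(G_i\wedge_\pi G_j)|$. Let $\muhat_{ij}$ be the restriction of $\pi$ to this core, and let $\muhat_{ji}$ be the inverse partial map.
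\item For each node $v$ and each $j\ge2$, look for indices $1=i_0,i_1,\dots,i_h=j$ such that $\muhat_{i_{h-1}i_h}\circ\cdots\circ\muhat_{i_0i_1}$ is defined at $v$. If they exist, let $\pihat_{1j}(v)$ be its value at $v$.
\end{enumerate}
\end{algo}

\section[Preliminaries: Two Lemmas on the k-core]{Preliminaries: Two Lemmas on the $k$-core}\label{sec:prelim}

Both lemmas in this section concern a single inhomogeneous random graph.

\subsection[On nodes outside the k-core]{On nodes outside the $k$-core}

When edge probabilities are small, a node of expected degree $r$ is isolated with probability about $e^{-r}$. The first lemma shows that missing the $k$-core has nearly the same exponent, provided that all expected degrees are large.

\begin{lemma}\label{lem:core}
Let $H\sim\RG(n,\bfQ)$ have expected degrees $r_u=\sum_w q_{uw}$, and suppose that $r_u\ge\lambda\ge8$ for all $u$. Then for every integer $k\ge1$ and every node $v$,
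\[
\P\big(v\notin\core_k(H)\big)\le e^{-(1-\eta)r_v},\qquad\text{where }\eta=\frac{2k\log\lambda}{\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $\eta<1$. Let $T$ range over all trees with $v\in V(T)\subseteq[n]$, including the tree with one node. Write $t=|V(T)|$, and let $N_T$ be the number of edges of $H$ that meet $V(T)$. Let $A_T$ be the event that $T\subseteq H$ and $N_T\le(k-1)t$.

\emph{If $v\notin\core_k(H)$, then some $A_T$ occurs.} Let $S$ be the node set of the component of $v$ in the subgraph induced outside the core. An edge that meets $S$ has both endpoints in $S\cup\core_k(H)$. In the deletion process that produces the core, such an edge therefore disappears when a node of $S$ is deleted. Each deletion removes at most $k-1$ edges, so at most $(k-1)|S|$ edges meet $S$. Take $T$ to be a spanning tree of the component.

\emph{Weights for the trees.} Let $\theta=1/\lambda$, and let $\partial T$ be the set of all pairs that meet $V(T)$ and are not edges of $T$. The number
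\[
w(T)=\prod_{f\in E(T)}\theta q_f\prod_{f\in\partial T}(1-\theta q_f)
\]
is the probability that the component of $v$ in $\RG(n,\theta\bfQ)$ is exactly the graph $T$. Hence $\sum_T w(T)\le1$, and it suffices to show that $\P(A_T)\le w(T)\,e^{-(1-\eta)r_v}$.

\emph{The bound for one tree.} Let $R=\E N_T$ be the sum of $q_f$ over the pairs that meet $V(T)$. These pairs include all pairs at $v$, each has at most two endpoints in $V(T)$, and fewer than $t$ of them are edges of $T$. Thus
\begin{equation}\label{eq:R}
R\ge r_v,\qquad R\ge\frac{\lambda t}{2},\qquad\sum_{f\in\partial T}q_f\ge R-t.
\end{equation}
Markov's inequality and independence give
\[
\P(A_T)\le\theta^{-(k-1)t}\,\E\big[\mathbf{1}_{\{T\subseteq H\}}\,\theta^{N_T}\big]
=\lambda^{(k-1)t}\prod_{f\in E(T)}\theta q_f\prod_{f\in\partial T}\big(1-(1-\theta)q_f\big).
\]
Since $\theta\le1/2$, we have $1-(1-\theta)q\le(1-\theta q)\big(1-(1-2\theta)q\big)\le(1-\theta q)e^{-(1-2\theta)q}$ for $q\in[0,1]$. Therefore
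\begin{align*}
\P(A_T)&\stackrel{\text{(a)}}{\le} w(T)\exp\Big((k-1)t\log\lambda-(1-2\theta)(R-t)\Big)\\
&\stackrel{\text{(b)}}{\le} w(T)\exp\Big(-R+\frac{2R}{\lambda}\big(2+(k-1)\log\lambda\big)\Big)
\stackrel{\text{(c)}}{\le} w(T)\,e^{-(1-\eta)r_v}.
\end{align*}
Step (a) uses the last inequality in~\eqref{eq:R}, step (b) uses $t\le2R/\lambda$, and step (c) uses $\log\lambda\ge2$ and $R\ge r_v$.
\end{proof}

\subsection{On the overlap of a graph with itself}

\begin{lemma}\label{lem:fixed}
Let $G\sim\RG(n,\bfP)$, let $k\ge1$ be a fixed integer, and suppose that $\rho=np_{\max}^2+p_{\max}$ is $o(n^{-12/k})$. Then with probability $1-o(1)$, every permutation $\sigma$ of $[n]$ fixes every node of $\core_k(G\wedge_\sigma G)$.
\end{lemma}

\begin{proof}
Consider a map $\tau:[n]\to[n]$, not necessarily injective, whose set $S$ of moved nodes has size $t\ge1$. Let $\ell=\lceil kt/6\rceil$. A \emph{witness} for $\tau$ is a set $W$ of $\ell$ pairs, each meeting $S$, such that the sets $\{f,\tau(f)\}$ for $f\in W$ are disjoint subsets of $E(G)$.

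\emph{If the conclusion fails, then some $\tau$ has a witness.} Suppose that $\sigma$ moves a node of $C=\core_k(G\wedge_\sigma G)$. Let $\tau$ equal $\sigma$ on $C$ and the identity elsewhere, so that $S\subseteq C$. At least $kt/2$ edges $f$ of $G\wedge_\sigma G$ lie inside $C$ and meet $S$. For each of them, $f$ and $\tau(f)=\sigma(f)$ are edges of $G$. The set $\{f,\sigma(f)\}$ intersects $\{g,\sigma(g)\}$ only if $g\in\{f,\sigma(f),\sigma^{-1}(f)\}$. A greedy choice thus keeps at least a third of these edges with disjoint sets, and so yields a witness.

\emph{Witnesses are unlikely.} Fix $\tau$. For a pair $f$ that meets $S$, let $x_f$ be the probability that $f$ and $\tau(f)$ are both edges of $G$. There are at most $tn$ such pairs, and $x_f\le p_{\max}^2$ unless $\tau(f)=f$. In that case $f=\{u,\tau(u)\}$ for some $u\in S$, which accounts for at most $t$ pairs, each with $x_f\le p_{\max}$. Hence $\sum_f x_f\le t\rho$. Disjoint sets of edges are present independently, so once $\rho\le1$,
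\[
\P(\tau\text{ has a witness})\le\sum_{|W|=\ell}\ \prod_{f\in W}x_f\le\frac{(t\rho)^\ell}{\ell!}\le e^t\rho^{kt/6}.
\]
At most $n^{2t}$ maps move exactly $t$ nodes. The probability that any map has a witness is therefore at most $\sum_{t\ge1}\big(en^2\rho^{k/6}\big)^t=o(1)$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

For $i\ne j$, let $C_{ij}=\core_k(G_i'\wedge G_j')$. Following~\cite{AH24}, the \emph{transitivity graph} $\calH(v)$ of a node $v$ is the graph on $[m]$ in which $i$ and $j$ are adjacent when $v\in C_{ij}$. We show that step 1 finds the true correspondence on each $C_{ij}$, and that every $\calH(v)$ is connected.

\subsection{On step 1}

\begin{lemma}\label{lem:step1}
Suppose that the parent graph $G$ has the property in Lemma~\ref{lem:fixed}. Then for all $i\ne j$, the map $\muhat_{ij}$ has domain $\pi^*_{1i}(C_{ij})$ and sends $\pi^*_{1i}(v)$ to $\pi^*_{1j}(v)$ for each $v\in C_{ij}$.
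\end{lemma}

\begin{proof}
It is enough to treat $i<j$. Given a permutation $\pi$, put $\sigma=(\pi^*_{1j})^{-1}\circ\pi\circ\pi^*_{1i}$ and $C=\core_k(G_i'\wedge_\sigma G_j')$. Then $\core_k(G_i\wedge_\pi G_j)=\pi^*_{1i}(C)$. Since $G_i'\wedge_\sigma G_j'$ is a subgraph of $G\wedge_\sigma G$, the permutation $\sigma$ fixes every node of $C$. So $G_i'\wedge_\sigma G_j'$ and $G_i'\wedge G_j'$ induce the same graph on $C$, which gives $C\subseteq C_{ij}$. Equality holds when $\sigma$ is the identity. Every maximizer $\pi$ therefore has $C=C_{ij}$, and its $\sigma$ is the identity on that set.
\end{proof}

\subsection{On step 2}

For a nonempty proper subset $U$ of $[m]$, call the graphs $G_i'\wedge G_j'$ with $i\in U$ and $j\notin U$ the \emph{crossing graphs}. Let $B_{v,U}$ be the event that $v$ is in the $k$-core of none of them, that is, no edge of $\calH(v)$ leaves $U$. An edge of the parent graph lies in some crossing graph with probability
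\begin{equation}\label{eq:gamma}
\gamma_U=\big(1-(1-s)^{|U|}\big)\big(1-(1-s)^{m-|U|}\big)\ge\gamma.
\end{equation}
The inequality holds because $(1-s)^a+(1-s)^{m-a}$ is convex in $a$ and symmetric about $m/2$, so its maximum over $[1,m-1]$ is attained at $a=1$.

\begin{lemma}\label{lem:step2}
Fix an integer $k\ge1$ and $\delta\in(0,1)$, and suppose that $\gamma d_{\min}\to\infty$. Then for all large $n$, every node $v$ and every nonempty proper subset $U$ of $[m]$ satisfy
\[
\P(B_{v,U})\le e^{-(1-\delta)\gamma d_v}.
\]
\end{lemma}

\begin{proof}
Define a graph $H$ on $[n]$ by two rules.
\begin{itemize}
\item A pair containing $v$ is an edge of $H$ if it lies in \emph{some} crossing graph.
\item Any other pair is an edge of $H$ if it lies in \emph{all} of $G_1',\dots,G_m'$.
\end{itemize}
Suppose that $v\in C=\core_{km^2}(H)$. There are fewer than $m^2$ crossing graphs, so one of them contains at least $k$ edges from $v$ to $C$. Every other node of $C$ has at least $km^2-1\ge k$ edges of $H$ to $C\setminus\{v\}$, and these lie in every crossing graph. Thus $C$ is contained in the $k$-core of a crossing graph, and $B_{v,U}$ does not occur. It follows that
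\[
\P(B_{v,U})\le\P\big(v\notin\core_{km^2}(H)\big).
\]
The edges of $H$ are independent, and each pair $f$ is present with probability at least $s^mp_f$. So all expected degrees in $H$ are at least $\lambda=s^md_{\min}$, which tends to infinity. By~\eqref{eq:gamma}, the expected degree of $v$ is $\gamma_Ud_v\ge\gamma d_v$. Lemma~\ref{lem:core} gives the result as soon as $\lambda\ge8$ and $2km^2(\log\lambda)/\lambda\le\delta$.
\end{proof}

\subsection{Combining the steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second condition in~\eqref{eq:main} forces $\gamma d_{\min}\to\infty$. In particular $np_{\max}\ge d_{\min}\ge1$ for large $n$, so $\rho\le2np_{\max}^2=o(n^{-12/k})$. By Lemma~\ref{lem:fixed}, the conclusion of Lemma~\ref{lem:step1} holds with probability $1-o(1)$. On that event, a composition in step 2 is defined at $v$ exactly when $i_0,\dots,i_h$ is a walk in $\calH(v)$, and its value is then $\pi^*_{1j}(v)$. The output is thus correct if every $\calH(v)$ is connected. By Lemma~\ref{lem:step2},
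\[
\P\big(\text{some }\calH(v)\text{ is disconnected}\big)\le\sum_{v}\sum_{U}\P(B_{v,U})\le2^m\sum_v e^{-(1-\delta)\gamma d_v}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AH}]
We check~\eqref{eq:main}. First, $np_{\max}^2=o(n^{-(1-\alpha+2\eps)})=o(n^{-12/k})$. Second, take $\delta=\alpha/(1+\alpha)$. H\"older's inequality gives
\[
\sum_v e^{-(1-\delta)\gamma d_v}\le n^{\delta}\Big(\sum_v e^{-\gamma d_v}\Big)^{1-\delta}=o\big(n^{\delta-\alpha(1-\delta)}\big)=o(1).\qedhere
\]
\end{proof}

\begin{remark}
It is observed in~\cite{AH24} that one node $v^*$ may be left out of the sum in~\eqref{eq:AH}, provided that a last unmatched node is assigned the last unused label. The proof above gives this too, for both theorems. Step 1 is unchanged. For step 2, apply Lemma~\ref{lem:step2} to the model with $v^*$ deleted. The deletion lowers each $d_v$ by at most $1$ and can only shrink the cores, so with probability $1-o(1)$ every node other than $v^*$ is matched across all the graphs.
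\end{remark}

\begin{remark}
The lemma in~\cite[Section 4]{AH24} that places nodes of large degree in the core assumes $\sum_u e^{-r_u}=o(n^{-\alpha})$ for the expected degrees $r_u$ of the graph at hand. It is then applied to $G_i'\wedge G_j'$, where $r_u=s^2d_u$. When $m\ge3$ and $s<1$ we have $s^2<\gamma$, and that assumption does not follow from~\eqref{eq:AH}. The issue does not arise here, because Lemma~\ref{lem:core} needs only large expected degrees.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under~\eqref{eq:main}, and for a fixed number of graphs, exact recovery follows from two facts. A node outside the $k$-core lies in a connected set that few edges meet, and a wrong match forces many disjoint coincidences among the edges of the parent graph. A union bound controls each of them. Two questions remain outside the scope of the argument as given.

\begin{itemize}
\item \textbf{Many graphs.} The proof sums over about $2^m$ cuts. How fast may $m$ grow with $n$ before pairwise matching and transitive closure fail under the degree condition in~\eqref{eq:main}?
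\item \textbf{Larger edge probabilities.} The bound on $p_{\max}$ enters only through Lemma~\ref{lem:fixed}. Can it be replaced by an averaged condition on $\bfP$ that allows some nodes of very high degree?
\end{itemize}

\appendix

\section[On subsampling probabilities that depend on n]{On subsampling probabilities that depend on $n$}\label{app:s}

Theorems~\ref{thm:AH} and~\ref{thm:main} remain true for any sequence $s=s_n\in(0,1]$, with $m$ still fixed. The assumption that $s$ is constant was used only in Lemma~\ref{lem:step2}, to see that $s^md_{\min}\to\infty$. We give a second proof of that lemma which avoids it. Inequality~\eqref{eq:NA} below is an instance of negative association~\cite{JP83}. We verify it one pair at a time, in the manner of McDiarmid~\cite{McD81}.

\begin{proof}[Proof of Lemma~\ref{lem:step2} for arbitrary $s_n$]
Let $M=|U|(m-|U|)$ be the number of crossing graphs. Assign each edge that lies in some crossing graph to one of the crossing graphs containing it, uniformly and independently. This gives edge-disjoint subgraphs $H_1,\dots,H_M$ of the respective crossing graphs. The model is symmetric under permutations of the indices within $U$ and within its complement. Hence each $H_a$ has law $\RG(n,\bfQ)$ with $q_f=\gamma_Up_f/M$. The event $B_{v,U}$ implies the event $A$ that $v\notin\core_k(H_a)$ for all $a$. We claim that
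\begin{equation}\label{eq:NA}
\P(A)\le\prod_{a=1}^M\P\big(v\notin\core_k(H_a)\big).
\end{equation}
Take the pairs $f$ in turn, and replace the $M$ indicators of $f\in E(H_a)$ by fresh independent Bernoulli variables of mean $q_f$. Condition on the current indicators of all other pairs. Because cores grow with the edge set, $A$ is then either impossible, or equivalent to the absence of $f$ from $b$ specified graphs $H_a$, for some $b\ge0$. In the latter case its conditional probability is $1-bq_f$ before the replacement and $(1-q_f)^b\ge1-bq_f$ after it. So no replacement decreases $\P(A)$. At the end the graphs are independent with unchanged marginal laws, which proves~\eqref{eq:NA}.

By~\eqref{eq:gamma}, all expected degrees in $H_a$ are at least $\lambda=\gamma d_{\min}/m^2\to\infty$, and that of $v$ is at least $\gamma d_v/M$. For large $n$, Lemma~\ref{lem:core} bounds each factor in~\eqref{eq:NA} by $e^{-(1-\delta)\gamma d_v/M}$. Their product is the required bound.
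\end{proof}

\end{document}
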